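# A short proof of universality for colored graph neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, direct proof that one iteration of message passing on a colored graph approximates every continuous function of graphs with node attributes. Each node measures its distance to the nearest row of a template graph, and the readout averages the target values of the templates that match. The only outside result used is the density of multi-layer perceptrons. Our aim is the universality theorem of Dasoulas, Dos Santos, Scaman and Virmaux for their architecture CLIP. Read literally, that theorem is false, as a six-node example shows. We prove its full conclusion once different attribute classes receive disjoint palettes, which changes neither the network nor the number of colorings. For the unchanged algorithm, the same proof gives universality on exactly those attribute spaces where it is true.

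## 1 Introduction

Multi-layer perceptrons (MLPs) approximate continuous functions uniformly on compact sets (Pinkus, 1999). Message passing neural networks (MPNNs) have no such property on graphs, since they confuse some non-isomorphic graphs (Xu et al., 2019). Dasoulas et al. (2019) proposed a remedy called the Colored Local Iterative Procedure (CLIP). It gives different colors to nodes with equal attributes, runs an MPNN, and takes a maximum over the colorings. Their main result, Theorem 3 of that paper, states that CLIP with all colorings and one iteration is universal on graphs of bounded size with attributes in $\mathbb R^m$.

Their proof applies the Stone–Weierstrass theorem twice, first to neighborhoods and then to graphs. It also uses an algebra lemma, a lemma on Hausdorff quotients, Urysohn's lemma and two separation arguments. Moreover, it takes CLIP to be continuous, which fails when two attributes merge. This gap cannot be filled: **with the colorings defined in that paper, the statement is false**, so it has no proof in its literal form.

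This paper contributes: 1) a proof of universality from one elementary matching lemma and a finite cover, valid for any colorings that keep the nodes apart, 2) a counterexample to the literal statement, 3) the full statement, on every compact set and with one iteration, after a change of palettes, and 4) the exact class of attribute spaces on which the unchanged algorithm is universal. One argument handles every number of sampled colorings, so the companion result for a single coloring (their Theorem 4) needs no separate proof.

Section 2 reviews earlier work, and Section 3 presents the template argument. Section 4 shows where the original coloring scheme fails, and Section 5 derives the universality of CLIP. Complete proofs are in the appendices, with the whole main argument in Appendix A.

## 2 Related works

Node identifiers are a well-known way to strengthen MPNNs (Murphy et al., 2019; Loukas, 2020). Besides that of Dasoulas et al. (2019), the closest universality results fall into two groups.

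1) *Approximation in probability* with random features was proved by Abboud et al. (2021) for graphs without attributes and by Puny et al. (2020) for continuous targets, the latter through the universality of set networks. Gonon et al. (2026) treat measurable targets and general identifiers.

2) *Exact encoding* uses fixed node codes to write the whole graph into one vector, which the readout decodes. Liu (2026) does this in one layer, when the node states lie in distinct fixed regions. Such a record does not survive the readout of CLIP: the entrywise maximum over all relabelings of a simple graph's adjacency matrix only tells whether there is an edge. Fixed continuous codes may also be unavailable, as for two nodes with attributes $u$ and $-u$, where $u$ ranges over a circle.

Several of our ingredients come from earlier work. Our template score is a quantitative version of the count of matching neighborhoods that Dasoulas et al. use to separate two graphs. Passing from functions that locate a graph to approximation by a finite cover is the classical partition of unity argument, used for graph networks by Chen et al. (2019). Maximizing a template score over alignments is the idea of max filtering (Cahill et al., 2022). Sorting nodes and pooling over ties appears in Murphy et al. (2019) and Puny et al. (2022), and Dym et al. (2024) study the discontinuities caused by input-dependent orderings.

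What we add is an explicit score whose positivity, for any single coloring, forces the whole graph to be close to the template. This property survives a maximum over an arbitrary set of colorings. We therefore need no algebra of functions, no universal set representation and no continuity of the coloring rule. The two graphs in our counterexample are standard, but we have not seen its consequence for CLIP pointed out.

## 3 Universal representations via templates

This section gives a general approximation theorem that makes no reference to a particular coloring rule.

### 3.1 Notations and basic assumptions

Fix an attribute dimension $m\ge1$ and a maximum size $N$. Throughout, $\|\cdot\|$ is the largest absolute value of an entry, $t_+=\max\{t,0\}$, and $e_a$ is the $a$-th basis vector.

A labeled graph of size $n$, with $1\le n\le N$, is a pair $(v,A)\in\mathbb R^{n\times m}\times\mathbb R^{n\times n}$. A permutation matrix $P$ relabels it as $(Pv,PAP^\top)$. The space $\mathbf{Graph}_m$ is the disjoint union over $n$ of the quotients by relabeling. Each quotient is metrized by the least distance between representatives. The representatives of a compact set of graphs are closed and bounded in each size, and so form a compact set.

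Colors belong to a fixed finite set $C\subset\mathbb R^q$, whose distinct elements are at least $\gamma>0$ apart. One-hot colors of different lengths are padded with zeros. A coloring $c\in C^n$ turns $(v,A)$ into the *colored graph* $(x^c,A)$, where $x_i^c=(v_i,c_i)$.

Given a nonempty set $\mathcal C\subset C^n$ of colorings, the network with one iteration returns

$$
F(v,A;\mathcal C)=\rho\Bigg(\max_{c\in\mathcal C}\ \sum_{i=1}^n\psi\Big(x_i^c,\ \sum_{j=1}^nA_{ij}\,\varphi(x_j^c)\Big)\Bigg). \tag{1}
$$

The maximum is taken coordinate by coordinate, and $\varphi,\psi,\rho$ are MLPs of any compatible dimensions, with continuous non-polynomial activations. When $A$ has entries in $\{0,1\}$, the inner sum runs over the neighbors of $i$, and (1) is exactly the network of Dasoulas et al. For other matrices we weight the neighbors by $A_{ij}$, since a network that ignores weights cannot approximate functions of them.

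### 3.2 Universal representations

**Definition 1.** A class of vector-valued functions on a space $\mathcal X$ is a *universal representation* of $\mathcal X$ if, for all compact $K\subset\mathcal X$, continuous $f:K\to\mathbb R^d$ and $\varepsilon>0$, some member of the class is within $\varepsilon$ of $f$ everywhere on $K$.

We rely on one published result.

**Theorem 1** (Pinkus, 1999, Theorem 3.1, applied to each output coordinate). *Fix a continuous non-polynomial activation. Every continuous map between Euclidean spaces is a limit, uniformly on compact sets, of MLPs with one hidden layer and this activation.*

### 3.3 One iteration recognizes a template

**Definition 2.** A colored graph $(x,A)$ is *$\delta$-separated* if $\|x_i-x_j\|\ge\delta$ for all $i\ne j$.

A *template* is a $\delta$-separated colored graph $Y=(y,B)$ together with a radius $0<r\le\delta/3$. Let $p$ be its size and $B_a$ the $a$-th row of $B$. Define the continuous maps

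$$
\varphi_Y(u)=\Big(\min\big\{1,\ (2-\|u-y_a\|/r)_+\big\}\Big)_{a=1}^{p},
\qquad
\psi_Y(u,s)=1-\frac Nr\,\min_{1\le a\le p}\big\|(u,s)-(y_a,B_a)\big\|.
$$

A node close to $y_a$ sends the message $e_a$. Each node then compares its own attribute and the messages it receives with the nearest row of the template. The *score* of a colored graph $X=(x,A)$ of size $n$ is

$$
g_Y(X)=1-p+\sum_{i=1}^n\psi_Y\Big(x_i,\ \sum_{j=1}^nA_{ij}\,\varphi_Y(x_j)\Big). \tag{2}
$$

**Lemma 1.** *We have $g_Y(Y)=1$. If $X$ is $\delta$-separated and $g_Y(X)>0$, then $X$ has size $p$, and some relabeling $X'$ of $X$ satisfies $\|X'-Y\|<r$.*

**Theorem 2.** *Let $K\subset\mathbf{Graph}_m$ be compact, $f:K\to\mathbb R^d$ continuous, and $\delta,\varepsilon>0$. There are MLPs $\varphi,\psi,\rho$ such that*

$$
\|F(v,A;\mathcal C)-f(v,A)\|\le\varepsilon
$$

*for every representative $(v,A)$ of a graph in $K$ and every nonempty set $\mathcal C$ of colorings, each of which makes it $\delta$-separated.*

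The proof takes finitely many templates, enough for every input to match one. By Lemma 1, any template matched under any coloring carries almost the correct value of $f$, so an average of these values is also almost correct (see Appendix A).

## 4 Limitations of the original coloring scheme

We now recall how CLIP chooses its colorings and show why this choice needs a correction.

### 4.1 The CLIP algorithm

Fix palettes $C_1,\dots,C_N\subset C$ with $|C_h|=h$. The standard choice is one-hot: $C_h=\{e_1,\dots,e_h\}$. Partition the nodes into classes $V_1,\dots,V_\kappa$ of equal attributes. The *original rule* (Dasoulas et al., 2019, Eq. (4)) allows the colorings that map each class $V_b$ bijectively onto $C_{|V_b|}$.

The algorithm $\infty$-CLIP evaluates (1) with all allowed colorings. The algorithm $k$-CLIP uses $k$ of them chosen at random, or all of them if there are fewer than $k$. With $T$ iterations, the update $x_i\leftarrow\psi(x_i,\sum_jA_{ij}\varphi(x_j))$ is applied $T$ times before the readout, with new MLPs each time.

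### 4.2 Nearly equal attributes

When all attributes differ, however slightly, the original rule gives every node the same color. The network is then an ordinary MPNN.

**Proposition 1.** *Let $N\ge6$, and let $\Omega\subset\mathbb R^m$ contain a non-isolated point. There is a compact set of simple graphs with attributes in $\Omega$ on which every CLIP network with the original rule has uniform error at least $1$ for the triangle count $\operatorname{tr}(A^3)/6$. This holds for all palettes, all $T$ and all $k\le\infty$.*

The example consists of a hexagon and a pair of triangles whose six distinct attributes tend to a common value (see Appendix B). With $\Omega=\mathbb R^m$, it contradicts Theorems 3 and 4 of Dasoulas et al. as stated. The next condition identifies where their continuity assumption holds.

**Definition 3.** A set $K$ of graphs has an *attribute gap* if there is $\eta>0$ such that, in each graph of $K$, any two attributes are equal or at least $\eta$ apart.

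**Proposition 2.** *Use the original rule with one-hot palettes and $T=1$. All $\infty$-CLIP networks are continuous on a compact set $K$ if and only if $K$ has an attribute gap.*

Neither proposition is needed for Theorem 2 or for Theorem 3 below.

## 5 Universality of CLIP

To apply Theorem 2, it remains to check that the colorings keep nodes uniformly apart.

### 5.1 Colors for nearby attributes

Either of two small changes ensures this on the whole graph space.

1. **Disjoint palettes.** Order the classes lexicographically by their attributes, and fix an order on $C_N$. Give the first $|V_1|$ colors to $V_1$, the next $|V_2|$ colors to $V_2$, and so on. Allow every bijection from each class to its colors.
2. **Ties with tolerance.** Fix any $\eta>0$ and keep the original palettes. Take as classes the connected components of the relation $\|v_i-v_j\|<\eta$.

Under all three rules, relabeling a graph relabels its allowed colorings. Hence $\infty$-CLIP is a deterministic, permutation invariant function.

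### 5.2 Universal representation theorem

**Theorem 3.** *Let $T=1$ and $1\le k\le\infty$.*

*(a) With disjoint palettes, or with ties with tolerance, $k$-CLIP is a universal representation of $\mathbf{Graph}_m$.*

*(b) With the original rule, $k$-CLIP uniformly approximates every continuous $f:K\to\mathbb R^d$ on every compact $K$ with an attribute gap.*

*For finite $k$, the error bound holds for every draw of the colorings, and therefore also for the expected output.*

Part (a) is the full conclusion of Theorems 3 and 4 of Dasoulas et al. By Proposition 2, for one-hot palettes, part (b) covers every compact set on which the continuity used in their proof holds. Both parts follow from Theorem 2 by choosing $\delta$ (see Appendix C).

Part (b) has two further consequences for the unchanged algorithm.

**Corollary 1.** *Consider $\infty$-CLIP with the original rule and $T=1$.*

*(i) For $N\ge6$, it is a universal representation of the graphs with attributes in $\Omega\subset\mathbb R^m$ if and only if every point of $\Omega$ is isolated.*

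*(ii) Every continuous $f:\mathbf{Graph}_m\to\mathbb R^d$ is the pointwise limit, on all of $\mathbf{Graph}_m$, of a sequence of such networks.*

### 5.3 Computational complexity

Disjoint palettes give $\prod_b|V_b|!$ colorings, exactly as many as the original rule. The only extra step is to sort the attributes. Ties with tolerance can give more colorings, but agree with the original rule on every graph whose distinct attributes are at least $\eta$ apart.

With $L$ templates, our construction uses messages of dimension at most $NL$ and node states of dimension $L$. The number $L$ comes from a cover of the input set and can be very large, so the theorem makes no claim of efficiency.

## 6 Conclusion

One iteration of message passing can test whether a graph with separated nodes is close to a template, and universality follows by averaging over finitely many templates. The argument is unaffected by the maximum over colorings and by discontinuities in their choice. It proves the universality of CLIP on all attributed graphs of bounded size when the palettes are disjoint. With the original palettes and at least six nodes allowed, universality holds exactly on discrete attribute spaces.

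## References

- R. Abboud, İ. İ. Ceylan, M. Grohe and T. Lukasiewicz (2021). The surprising power of graph neural networks with random node initialization. *IJCAI*. arXiv:2010.01179.
- J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer (2022). Group-invariant max filtering. arXiv:2205.14039.
- Z. Chen, S. Villar, L. Chen and J. Bruna (2019). On the equivalence between graph isomorphism testing and function approximation with GNNs. *NeurIPS*. arXiv:1905.12560.
- G. Dasoulas, L. Dos Santos, K. Scaman and A. Virmaux (2019). Coloring graph neural networks for node disambiguation. arXiv:1912.06058. Also *IJCAI* 2020, 2126–2132. Our comments and numbering refer to the arXiv version.
- N. Dym, H. Lawrence and J. W. Siegel (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*. arXiv:2402.16077.
- L. Gonon, T. Meyer-Brandis and N. Weber (2026). Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699.
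- J. Liu (2026). Multi-attractor GNNs: set-valued expressivity beyond unique equilibria. arXiv:2609.35274.
- A. Loukas (2020). What graph neural networks cannot learn: depth vs width. *ICLR*.
- R. Murphy, B. Srinivasan, V. Rao and B. Ribeiro (2019). Relational pooling for graph representations. *ICML*.
- A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 143–195.
- O. Puny, H. Ben-Hamu and Y. Lipman (2020). Global attention improves graph networks generalization. arXiv:2006.07846.
- O. Puny et al. (2022). Frame averaging for invariant and equivariant network design. *ICLR*.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka (2019). How powerful are graph neural networks? *ICLR*.

## A Proof of universality via templates

**Proof of Lemma 1.** If $\|u-y_a\|\le r$, then $u$ is at least $\delta-r\ge2r$ away from every other $y_b$. Hence

$$
\|u-y_a\|\le r\quad\Longrightarrow\quad\varphi_Y(u)=e_a. \tag{3}
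$$

Write $s_i=\sum_jA_{ij}\varphi_Y(x_j)$. Let $\Delta_i=\min_a\|(x_i,s_i)-(y_a,B_a)\|$, with the minimum attained at $a=\pi(i)$. Then

$$
g_Y(X)=n-p+1-\frac Nr\sum_{i=1}^n\Delta_i .
$$

For $X=Y$, (3) gives $s_i=B_i$. All $\Delta_i$ vanish, and $g_Y(Y)=1$.

Now suppose $g_Y(X)>0$. Then $n\ge p$, and every $\Delta_i<r$ because $n-p+1\le N$. In particular, $\|x_i-y_{\pi(i)}\|<r$. Two nodes with the same image under $\pi$ would be less than $2r<\delta$ apart, so $\pi$ is injective. Since $n\ge p$, it is a bijection.

By (3), $\varphi_Y(x_j)=e_{\pi(j)}$, so coordinate $\pi(j)$ of $s_i$ equals $A_{ij}$. Thus $\Delta_i<r$ also gives $|A_{ij}-B_{\pi(i)\pi(j)}|<r$. Relabeling $X$ by $\pi$ proves the lemma. ∎

**Proof of Theorem 2.** *Templates.* Let $Z$ be the set of all $\delta$-separated colored graphs obtained from representatives of graphs in $K$. If $Z$ is empty, there is nothing to prove. The set $Z$ is stable under relabeling. It is compact, because the representatives form a compact set, $C$ is finite and separation is a closed condition. By ignoring colors, we regard $f$ as a continuous function on $Z$, invariant under relabeling.

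Make each $Y\in Z$ a template by choosing $0<r\le\delta/3$ so small that $\|f(X)-f(Y)\|\le\varepsilon/2$ for all $X\in Z$ of the same size with $\|X-Y\|<r$. By Lemma 1, for all $X\in Z$,

$$
g_Y(X)>0\quad\Longrightarrow\quad\|f(X)-f(Y)\|\le\varepsilon/2. \tag{4}
$$

The open sets $\{g_Y>1/2\}$ cover $Z$, since $g_Y(Y)=1$. Take a finite subcover, given by templates $Y_1,\dots,Y_L$ of sizes $p_1,\dots,p_L$.

*The network.* Define the continuous maps

$$
\varphi=(\varphi_{Y_\ell})_{\ell\le L},\qquad
\psi(u,s^1,\dots,s^L)=\big(\psi_{Y_\ell}(u,s^\ell)\big)_{\ell\le L},
$$

$$
\rho(z)=\frac{\sum_\ell w_\ell\,f(Y_\ell)}{\max\{1/2,\ \sum_\ell w_\ell\}},
\qquad\text{where } w_\ell=(z_\ell+1-p_\ell)_+ .
$$

Use them in (1), with $(v,A)$ and $\mathcal C$ as in the statement. By (2), the weights are

$$
w_\ell=\Big(\max_{c\in\mathcal C}\,g_{Y_\ell}(x^c,A)\Big)_+ .
$$

Each $(x^c,A)$ lies in $Z$, so some weight exceeds $1/2$. The output is therefore a convex combination of the values $f(Y_\ell)$ with $w_\ell>0$. By (4), each of these values is within $\varepsilon/2$ of $f(v,A)$, and hence so is the output.

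*Passing to MLPs.* By Theorem 1, take sequences of MLPs converging to $\varphi$, $\psi$ and $\rho$ uniformly on compact sets. For continuous maps between Euclidean spaces, composition preserves this convergence. Indeed, on a compact set the values of the inner maps stay in a fixed compact set, where the outer maps converge uniformly to a uniformly continuous limit.

For fixed $n$ and $\mathcal C\subset C^n$, formula (1) composes $\varphi,\psi,\rho$ with concatenations, sums, products and a finite maximum. Its output thus converges uniformly on bounded sets of pairs $(v,A)$. There are finitely many choices of $(n,\mathcal C)$, and the representatives of $K$ are bounded. So one triple of MLPs changes all the outputs under consideration by at most $\varepsilon/2$. ∎

## B Proofs of the limitations of the original coloring scheme

**Proof of Proposition 1.** Let $u$ be a non-isolated point of $\Omega$. For $t\in\mathbb N$, choose $v^t\in\Omega^6$ with pairwise distinct rows, such that $v^t\to v^\infty=(u,\dots,u)$. Let $A$ and $A'$ be the adjacency matrices of a hexagon and of two disjoint triangles. The graphs $(v^t,A)$ and $(v^t,A')$, for $t\in\mathbb N\cup\{\infty\}$, form a compact set.

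For finite $t$, every class is a singleton. The only allowed coloring gives all nodes the single color of $C_1$. Given a CLIP network, let $M$ be the function it computes with this constant coloring. Then $M$ is continuous in the attributes, and it equals the CLIP output for finite $t$.

At $v^\infty$, all nodes of both graphs start in the same state and have two neighbors. By induction, all twelve nodes share one state after each iteration. Therefore $M(v^\infty,A)=M(v^\infty,A')=:\mu$.

The CLIP outputs along both sequences thus tend to $\mu$, while the triangle counts are $0$ and $2$. The uniform error is at least $\max\{|\mu|,|\mu-2|\}\ge1$. ∎

**Proof of Proposition 2.** Suppose $K$ has gap $\eta$. Two representatives at distance less than $\eta/2$ have the same partition into classes, and hence the same allowed colorings. So (1) is continuous on $K$.

Suppose $K$ has no gap. By compactness and passage to a subsequence, we find representatives $(v^t,A^t)\to(v,A)$ of graphs in $K$ and fixed nodes $i,j$ such that $0<\|v_i^t-v_j^t\|\to0$ and the partition of $v^t$ does not depend on $t$. All equalities of attributes persist in the limit, and a new one appears. The number $\kappa$ of classes therefore drops by at least $1$ in the limit.

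In every allowed coloring, $\kappa$ is the number of nodes colored $e_1$. Formula (1) thus returns $\kappa$ when $\varphi=0$, $\psi$ reads the first coordinate of the color, and $\rho$ is the identity. Passing to MLPs as in Appendix A gives a CLIP network within $1/3$ of $\kappa$ on $K$. Its values along the sequence exceed its value at the limit by at least $1/3$, so it is discontinuous. ∎

## C Proof of the universality of CLIP

**Proof of Theorem 3.** With disjoint palettes, any two nodes have different colors, so every allowed colored graph is $\gamma$-separated.

With tolerance $\eta$, or with the original rule on a set with gap $\eta$, nodes in the same class have colors at least $\gamma$ apart. Nodes in different classes have attributes at least $\eta$ apart. Every allowed colored graph is then $\min\{\gamma,\eta\}$-separated.

In each case, Theorem 2 gives one network with error at most $\varepsilon$ for every nonempty set of allowed colorings. This covers every $k$ and every draw. The bound for the expectation follows by convexity of the norm. ∎

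**Proof of Corollary 1.** (i) Let $K$ be a compact set of graphs with attributes in $\Omega$. The attributes occurring in $K$ form a compact subset of $\Omega$. If every point of $\Omega$ is isolated, this subset is finite, so $K$ has a gap and Theorem 3(b) applies. The converse is Proposition 1.

(ii) For an integer $t\ge1$, let $K_t$ consist of the graphs with $\|(v,A)\|\le t$ and $\|v_i-v_j\|\in\{0\}\cup[1/t,\infty)$ for all $i,j$. These sets are compact, each has a gap, and they increase to $\mathbf{Graph}_m$. By Theorem 3(b), there is a network $F_t$ within $1/t$ of $f$ on $K_t$. Then $F_t\to f$ at every graph. ∎
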